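\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SP}{\mathit{SP}}

\title{Learning Orderly Hypertrees by Rounding Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallat, Khodamoradi, Kirkpatrick, Maliuk, Mojallal and Zilles showed that
orderly hypertrees of diameter at least three can be learned online with an
asymptotically optimal number of shortest-path queries ($\SP$-queries). We
give a simpler, self-contained proof, with explicit constants. It rests on one
identity: up to a parity bit, the distances in an orderly hypertree are those
between the leaves of an ordinary rooted tree. Our learner inserts each vertex
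into this tree by a single descent from the root, and never revises an earlier
decision. We also prove the offline bound and the matching lower bounds.
\end{abstract}

\section{Introduction}

The problem of recovering a hidden structure from a few of its pairwise
distances has a long history in the study of evolutionary trees. \citet{Hein}
reconstructed such trees by inserting one leaf at a time. For $n$ leaves and
maximum degree $\Delta$, the query complexity is $\Theta(n\Delta\log_\Delta n)$
\citep{Brodal,King}. \citet{BG} obtained the same bound for unweighted trees,
using an offline algorithm that searches for the parent of each vertex with
balanced separators.

The corresponding question for hypertrees was raised by \citet{FMMZ}. The main
theorem of \citet{Source} states that an orderly hypertree of diameter at least
three, with $m$ hyperedges and maximum edge degree $\Delta$, can be learned
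online using $O(h^2+i\Delta\log_\Delta m)$ $\SP$-queries for the first $i$
vertices. Here $h$ counts the initial vertices that lie in a common
hyperedge.\footnote{See also the conference version \citep{Conf}. Our
comparisons refer to the arXiv version.} Theirs is the only proof we know of.
It maintains part of a tree, the \emph{skeleton}, in which vertices belonging
to the same hyperedges share a node. Distance one does not reveal whether two
vertices share a node, so nodes are formed provisionally and are later split
and recolored. A new vertex is located by repeatedly cutting out paths, and the
number of cuts is bounded through a two-player game that is analyzed in stages.

We replace the object being learned. In our \emph{level tree}, every vertex is
a leaf of its own, so nothing is ever split. A distance in the hypertree equals
the number of hyperedges on the corresponding tree path, minus a bit that
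depends only on a pair of siblings (Lemma~\ref{lem:identity}). Rounding removes
this bit, which leaves an ordinary leaf insertion problem. We solve it by
walking down from the root and trying heavier children first, with no
separators and no game. The bits then cost one query each.

Several ingredients are borrowed. The skeleton, which we use only in the
analysis, the exhaustive first phase, and the passage from online to offline
learning come from \citet{Source}. Heavy paths are due to \citet{ST}. Trying
branches in order of decreasing size saves a factor of $\log\Delta$ in the
separator searches of \citet{EKS} and \citet{BG}, and our concavity estimate is
a variant of the one in the latter paper. Trees that approximate a graph metric
up to an additive constant are also well known \citep{Prisner,CD}. \citet{KN}
use one for reconstruction, but work offline and need bounded vertex degree,
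which excludes large hyperedges. Our contribution is the exact identity and the
short online argument that it permits.

\section{Preliminaries}

A hypergraph $H=(V,E)$ has $n$ vertices and $m$ hyperedges, each a subset of
$V$ of size at least two. For $u\ne v$, the \emph{distance} $d(u,v)$ is the
least $t$ for which there are hyperedges $e_1,\dots,e_t$ with $u\in e_1$,
$v\in e_t$ and $e_j\cap e_{j+1}\neq\emptyset$ for all $j<t$; also $d(v,v)=0$.
An \emph{$\SP$-query} $(u,v)$ returns $d(u,v)$. The \emph{edge degree} of a
hyperedge is the number of other hyperedges it meets, and $\Delta$ is the
maximum edge degree. As in \citet{Source}, hypergraphs are connected and no
hyperedge contains another. If the diameter is at least three, then
$2\le\Delta<m$, so $\log_\Delta m>1$.

Two vertices are \emph{twins} if they lie in exactly the same hyperedges. We
write $[v]$ for the twin class of $v$.

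\begin{definition}
$H$ is a \emph{hypertree} if there is a \emph{host tree} in which every
hyperedge is the vertex set of a subtree. $H$ is \emph{orderly} if every
hyperedge that meets the intersection of two distinct hyperedges contains that
intersection. Equivalently, vertices that share two hyperedges are twins.
\end{definition}

An \emph{offline} learner is given $V$ and must determine $E$. An \emph{online}
learner receives the vertices in an arbitrary order $v_1,v_2,\dots$, and knows
none of $V$, $n$, $m$, $\Delta$. When $v_i$ arrives, it may query $v_i$ against
earlier vertices. The answers so far must then determine all distances among
$v_1,\dots,v_i$, and after the last vertex they must determine $H$.

\section{Skeletons and Level Trees of Orderly Hypertrees}

Let $H$ be an orderly hypertree. Its \emph{skeleton} $S$ is the bipartite graph
that joins each twin class to the hyperedges containing it. If $[u]\ne[v]$,
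then $d(u,v)$ is the number of hyperedges on a shortest path from $[u]$ to
$[v]$ in $S$.

\begin{lemma}\label{lem:skeleton}
(a) $S$ is a tree. (b) A nonempty set $U\subseteq V$ lies in a hyperedge if and
only if all distances within $U$ are at most one. Hence the hyperedges are the
maximal such sets, and $d$ determines $H$.
\end{lemma}

\begin{proof}
(a) $S$ is connected because $H$ is. Suppose that $[u],e,[v]$ are consecutive
on a cycle of $S$, and let $P$ be the path from $u$ to $v$ in the host tree.
Then $P$ lies within $e$. The host subtrees of the other hyperedges on the
cycle also connect $u$ to $v$, so each step of $P$ lies in one of them. Thus
consecutive vertices of $P$ share two hyperedges and are twins. This gives
$[u]=[v]$, a contradiction.

(b) Suppose all distances within $U$ are at most one. Root $S$ at a hyperedge,
and choose $u\in U$ with $[u]$ deepest. Any other class meeting $U$ is two
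steps from $[u]$ and no deeper, so it is adjacent to the parent of $[u]$. That
parent therefore contains $U$. The converse is immediate.
\end{proof}

\begin{definition}
Root $S$ at a hyperedge $\rho$. For a vertex $v$ let $c(v)=[v]$, and for a
hyperedge $f\ne\rho$ let $c(f)$ be its parent in $S$. The \emph{level tree} $T$
has node set $V\cup E$ and root $\rho$, and the parent of $x\neq\rho$ in $T$ is
the parent of $c(x)$ in $S$. For distinct siblings $x,y$ in $T$, the
\emph{shortcut bit} $\varepsilon(x,y)$ is $1$ if $c(x)=c(y)$ and at least one
of $x,y$ is a hyperedge, and is $0$ otherwise.
\end{definition}

Every vertex is a leaf of $T$. A hyperedge meets its parent in $T$, so at most
$\Delta$ children of any node are hyperedges. We write $\ell(x)$ for the level
of $x$ in $T$, with $\ell(\rho)=0$, and $u\wedge v$ for the lowest common
ancestor of $u$ and $v$. A node counts as its own ancestor.

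For example, take $\rho=\{1,2,3\}$, $f=\{2,3,4\}$ and $g=\{4,5\}$. The children
of $\rho$ are $1,2,3,f$, those of $f$ are $4,g$, and the only child of $g$ is
$5$. The shortcut bit is $1$ on the pairs $(2,f)$, $(3,f)$ and $(4,g)$.

\begin{lemma}\label{lem:identity}
Let $u\ne v$ be vertices, and let $x$ and $y$ be the children of $u\wedge v$
that are ancestors of $u$ and $v$, respectively. Then
\begin{equation}\label{eq:identity}
 d(u,v)=\ell(u)+\ell(v)-2\ell(u\wedge v)-1-\varepsilon(x,y).
\end{equation}
In particular,
\begin{equation}\label{eq:round}
 \ell(u\wedge v)=\left\lfloor\frac{\ell(u)+\ell(v)-d(u,v)-1}{2}\right\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
Put $e=u\wedge v$. If $x$ and $y$ are both vertices, then $u,v\in e$ and both
sides of \eqref{eq:identity} equal $1$. Otherwise $[u]\ne[v]$. Consider the
walk in $S$ that climbs from $[u]$ to $e$ and then descends to $[v]$. Its
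hyperedges are the $\ell(u)+\ell(v)-2\ell(e)-1$ interior nodes of the path from
$u$ to $v$ in $T$. It enters $e$ from $c(x)$ and leaves through $c(y)$. If
$c(x)\ne c(y)$, the walk is a path. If $c(x)=c(y)$, then, since $x\ne y$,
omitting the detour to $e$ leaves a path with one hyperedge fewer. As $S$ is a
tree, the path obtained is the shortest one.
\end{proof}

To use \eqref{eq:round} we need the levels of the vertices. For a suitable
root, they cost two queries each.

\begin{lemma}\label{lem:level}
Let $d(a,b)\ge2$, and let $\rho$ be the first hyperedge on the path from $[a]$
to $[b]$ in $S$. Then every vertex $v$ satisfies
\[
 \ell(v)=\max\{\,d(a,v),\ d(b,v)-d(a,b)+1\,\}.
\]
\end{lemma}

\begin{proof}
The level $\ell(v)$ counts the hyperedges on the path from $\rho$ to $[v]$ in
$S$, including $\rho$. Thus $\ell(a)=1$ and $\ell(b)=d(a,b)$. For
$z\in\{a,b\}$, traveling via $\rho$ gives $d(z,v)\le\ell(z)+\ell(v)-1$, with
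equality if $\rho$ separates $[z]$ from $[v]$ in $S$. Since $\rho$ separates
$[a]$ from $[b]$, equality holds for at least one $z$.
\end{proof}

\section{Learning Level Trees With $\SP$-Queries}

Now let the target $H$ have diameter at least three. Once the root is fixed,
let $T_i$ be the union of the paths in $T$ from $\rho$ to $v_1,\dots,v_i$. Its
leaves are these $i$ vertices, and its internal nodes are hyperedges, which the
learner treats as unlabeled nodes. After an initial phase, we maintain the
following invariant.
\begin{quote}
\emph{After inserting $v_i$, the learner knows $T_i$ and the shortcut bit of
every pair of siblings in $T_i$.}
\end{quote}
By \eqref{eq:identity}, it then knows all distances among $v_1,\dots,v_i$.

\subsection{Phase 1: finding a root}

The learner queries each new vertex against all earlier ones, up to and
including the first vertex that yields an answer greater than one. By
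Lemma~\ref{lem:skeleton}(b), this vertex is $b=v_{h+1}$, where $v_1,\dots,v_h$
is the longest prefix contained in a hyperedge. Choose an earlier vertex $a$
with $d(a,b)\ge2$, and fix $\rho$ as in Lemma~\ref{lem:level}.

All distances among $v_1,\dots,v_{h+1}$ are now known. Lemma~\ref{lem:level}
gives the lengths of their root paths, and \eqref{eq:round} tells how far any
two of these paths coincide. This determines $T_{h+1}$, and \eqref{eq:identity}
gives its shortcut bits. So the invariant holds for $i=h+1$.

\subsection{Phase 2: inserting a leaf}

Each later vertex $v=v_i$ is inserted in three steps.
\begin{enumerate}
\item Query $(a,v)$ and $(b,v)$, and compute $\ell(v)$ by
      Lemma~\ref{lem:level}.
\item Find the lowest ancestor $e$ of $v$ that belongs to $T_{i-1}$, by
      Lemma~\ref{lem:search} below. Obtain $T_i$ by attaching to $e$ a path of
      length $\ell(v)-\ell(e)$ ending in $v$.
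\item Let $x$ be the new child of $e$. For each other child $y$ of $e$ in $T_i$
      such that $x$ or $y$ is a hyperedge, query $v$ against one leaf in the
      subtree of $y$, and read $\varepsilon(x,y)$ from \eqref{eq:identity}.
\end{enumerate}
Every new pair of siblings contains $x$, and the bit of two vertices is $0$.
Hence the invariant is preserved.

\begin{lemma}\label{lem:search}
Given $T_{i-1}$ and $\ell(v)$, the lowest ancestor of $v$ in $T_{i-1}$ can be
found with at most $\Delta+(\Delta-1)\log_\Delta m$ queries between $v$ and
earlier vertices.
\end{lemma}

\begin{proof}
Work in $T_{i-1}$. The \emph{weight} of a hyperedge $f$ is the number of
hyperedges in its subtree, including $f$. List the children of $f$ that are
hyperedges as $f_1,\dots,f_k$, heaviest first, where $k\le\Delta$. Define a
leaf $w(f)$ below $f$ by $w(f)=w(f_1)$ if $k\ge1$; if $k=0$, let $w(f)$ be any
child of $f$. Then $f$ is an ancestor of $v$ in $T$ exactly when
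$\ell(v\wedge w(f))\ge\ell(f)$. By \eqref{eq:round}, the single query
$(v,w(f))$ tests this.

Query $(v,w(\rho))$ and start at $\rho$. At a hyperedge $f$, test
$f_1,f_2,\dots$ in turn, and move to the first that is an ancestor of $v$. If
there is none, stop: $f$ is the required node.

On arrival at $f$, the leaf $w(f)$ has already been queried, so the test of
$f_1$ is free. Stopping therefore costs at most $\Delta-1$ queries, and moving
to $f_j$ costs $j-1$. Such a move divides the weight by at least $j$, so the
indices $j_1,\dots,j_s$ of all moves have product at most $m$. Concavity of the
logarithm gives $j-1\le(\Delta-1)\log_\Delta j$ for $1\le j\le\Delta$. The
number of queries is thus at most
\[
 1+(\Delta-1)+\sum_{t=1}^s(j_t-1)\ \le\ \Delta+(\Delta-1)\log_\Delta m.
 \qedhere
\]
\end{proof}

\subsection{Correctness and Query Count}

Adding up the costs yields the main theorem of \citet{Source}.

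\begin{theorem}\label{thm:online}
Orderly hypertrees of diameter at least three have a deterministic online
learner that, for every $i$, asks at most
\[
 \binom{h+1}{2}+i\bigl((\Delta-1)\log_\Delta m+2\Delta+2\bigr)
 \ =\ O(h^2+i\Delta\log_\Delta m)
\]
$\SP$-queries during the first $i$ insertions. Here $h$ is the length of the
longest prefix of $v_1,\dots,v_i$ contained in a hyperedge. The learner needs
no knowledge of $V$, $n$, $m$ or $\Delta$.
\end{theorem}

\begin{proof}
Every query involves the newest vertex. The distances among the presented
vertices are all queried in Phase~1, and follow from the invariant in Phase~2.
At the end they determine $H$, by Lemma~\ref{lem:skeleton}(b).

Phase~1 uses at most $\binom{h+1}{2}$ queries. Steps 1 and 2 use at most
$2+\Delta+(\Delta-1)\log_\Delta m$ per vertex. Over all insertions so far,
Step~3 uses at most one query for each pair of siblings in $T_i$ that includes
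a hyperedge. A node with $k$ children accounts for at most $\Delta(k-1)$ such
pairs. Since $T_i$ has $i$ leaves, the numbers $k-1$ sum to $i-1$ over its
internal nodes. So Step~3 uses at most $\Delta(i-1)$ queries in total.
\end{proof}

\begin{remark}
\citet{Source} also describe an online learner as determining the
sub-hypergraph induced on $U=\{v_1,\dots,v_i\}$. By
Lemma~\ref{lem:skeleton}(b), ours knows the maximal sets of the form $e\cap U$,
that is, the induced sub-hypergraph without nested hyperedges. No learner can
always know the non-maximal sets: the answer $d(v_1,v_2)=1$ does not tell
whether some hyperedge contains $v_1$ but not $v_2$.
\end{remark}

\subsection{The Offline Setting}

If $V$ is given, query an arbitrary vertex $v_1$ against all others. As the
diameter is at least three, some $v_2$ has $d(v_1,v_2)\ge2$. Running the online
learner on an order that starts with $v_1,v_2$ makes $h=1$, and proves the
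following.

\begin{theorem}\label{thm:offline}
Orderly hypertrees of diameter at least three can be learned offline with
$O(n\Delta\log_\Delta m)$ $\SP$-queries, without knowledge of $m$ or $\Delta$.
\end{theorem}

\subsection{Asymptotic Optimality}

The upper bounds are now proved. For completeness, we show that both terms in
Theorem~\ref{thm:online} are necessary. The arguments are condensed versions of
those of \citet{King} and \citet{Source}.

Suppose that the first $h\ge3$ vertices form a set $U$ inside a hyperedge, and
that an online learner omits the query of a pair $u,v\in U$. The hyperedges
$U\setminus\{u\}$, $U\setminus\{v\}$ and $\{u\}\cup(V\setminus U)$ form an
orderly hypertree of diameter three. It agrees with all answers within $U$, but
has $d(u,v)=2$. So all $\binom h2$ pairs must be queried. For the second term,
we may assume $\Delta<m$, since no edge degree exceeds $m-1$.

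\begin{theorem}
Let $3\le\Delta<m$ and $n\ge2m$. Every deterministic learner for the orderly
hypertrees with $n$ vertices, $m$ hyperedges, edge degrees at most $\Delta$ and
diameter at least three needs $\Omega(n\Delta\log_\Delta m)$ $\SP$-queries in
the worst case, even offline.
\end{theorem}

\begin{proof}
Let $q=\min\{\Delta-1,\lfloor m/2\rfloor\}$, so that $q\ge2$ and
$q\ge\Delta/2$. Let $k\ge1$ be the largest integer with
$2(q+\dots+q^k)\le m$. Then $m<4q^{k+1}\le\Delta^{4k}$, and hence
$k(q-1)\ge\frac1{16}\Delta\log_\Delta m$.

Subdivide each edge of the complete $q$-ary tree of depth $k$ once, and label
its leaves by the words in $\{1,\dots,q\}^k$ in the natural way. Attach a path,
possibly empty, at the root to obtain a tree $B$ with exactly $m$ edges. Its
edge degrees are at most $q+1\le\Delta$, and its diameter is at least four.
Call the remaining $N=n-m-1\ge n/4$ vertices \emph{free}. Assign a word to each
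free vertex, and add the vertex to the edge of $B$ containing the leaf with
that word. Distinct assignments give distinct hypertrees in the class.

Give each vertex of $B$ the word of a fixed leaf below it, or an arbitrary
fixed word if it is one of the added path vertices. For any given pair of
vertices, the distance is determined by the length of the longest common prefix
of their words. We may therefore let the adversary answer with this length.

The adversary writes the words of the free vertices from left to right,
starting with empty words. It answers each query with the length $t$ of the
longest common prefix of the two words as written so far. If $t<k$, this is a
promise that their letters in position $t+1$ will differ. It writes the $j$-th
letter of a free vertex $v$, for $j\le k$, just after the $j(q-1)$-th query
involving $v$. Only the last $q-1$ of these queries can have produced a promise
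about that letter, because earlier ones had $t+1<j$. Each promise excludes at
most one of the $q$ letters, so all promises can be kept.

Suppose the learner stops when some free vertex $v$ has been in fewer than
$k(q-1)$ queries. Every unwritten letter is then subject to at most $q-2$
promises. Complete all words, that of $v$ last. There are at least two choices
for its final letter, so two hypertrees agree with all answers. Since a query
involves at most two free vertices, the learner needs at least
$Nk(q-1)/2\ge\frac1{128}\,n\Delta\log_\Delta m$ queries.
\end{proof}

\section{Conclusions}

The distances in an orderly hypertree are described exactly by a rooted tree
and at most $\Delta(n-1)$ shortcut bits. Because the tree can be learned
without knowing the bits, optimal online learning reduces to inserting leaves
into an ordinary tree. The bits account for only $O(n\Delta)$ queries, and the
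logarithmic factor comes entirely from the descent in Lemma~\ref{lem:search}.
We have not revisited the separate results of \citet{Source} on bounded
distance queries, where the levels of distant vertices are not directly
available.

\end{document}
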